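# Limits of Search Segmentation Mechanisms for Platforms with Several Buyer Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketplace that does not set prices can still decide which sellers its buyers see. Zheng and Srikant solved this problem for Bertrand competition with one type of multinomial logit buyer: showing every product maximizes social welfare, and showing the best few maximizes revenue. We study how far these results extend to $m$ buyer types who see the same products at the same prices. Qualities may lie below that of the outside option, and equilibria are exact and possibly mixed. For every fixed $m\ge2$, the optimal welfare is NP-hard to approximate within $m-\varepsilon$, even if all types rank the products alike. Showing every product guarantees the factor $m+4$, which is thus optimal up to an additive constant unless P = NP. For revenue, a simple rule guarantees $m+1$, and the best quality threshold can lose $m-\varepsilon$. If $m\ge5$ and types may ignore some products, revenue is NP-hard to approximate within $\lfloor(m-1)/2\rfloor-\varepsilon$.

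## 1 Introduction

On many retail and lodging platforms, the sellers set the prices and the operator chooses the search results. That choice determines who competes with whom, so it moves prices as well as sales.

Zheng and Srikant [15] studied this *discriminatory control model* for a representative buyer with multinomial logit (MNL) demand. Under Bertrand competition, they showed that displaying all products maximizes social welfare. Revenue is maximized by a *quality-order mechanism*, which displays the top $k$ products for a suitable $k$. They proposed extending such mechanisms to mixed MNL demand as a direction for future work.

In this paper, we show that no exact extension exists, and we quantify the loss. The natural parameter is the number $m$ of buyer types. With exogenous prices, a fixed number of types does little harm: assortment optimization is NP-hard [14], but has a fully polynomial approximation scheme [4]. We find that with equilibrium prices, the best achievable factor is linear in $m$, and hardness holds for fixed $m$.

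The reason is that a seller who faces several types can be almost indifferent between a low price that serves all of them and a high price that serves one. These prices give nearly equal revenue, but their welfare can differ by a factor close to $m$. Small rivals decide which price she picks. We use the curvature of logit demand to make her pick the low price only when the total attractiveness of the displayed rivals hits a prescribed target. Too little competition and too much competition both lead to the high price.

The form of our welfare result follows Roughgarden's theorem on Braess's paradox [12], where keeping the entire network is the best efficient design rule. Other related work is discussed in Section 5. Our contributions are as follows.

- For every fixed $m\ge2$, optimal welfare is NP-hard to approximate within $m-\varepsilon$, even when all types rank the products alike (Theorem 1). Displaying all products guarantees $m+4$ in every market (Theorem 2).
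- The ranking says almost nothing about the optimal display. With $m\ge 2$ types, any set containing the top product and at least one other can be the only display within a factor $m-\varepsilon$ of optimal welfare (Corollary 1).
- For revenue, displaying either one product or all products guarantees $m+1$. Under a common ranking, the worst-case loss of the best quality-order mechanism lies between $m$ and $m+1$ (Theorem 3).
- For every fixed $m\ge5$, if types may ignore some products, optimal revenue is NP-hard to approximate within $\lfloor(m-1)/2\rfloor-\varepsilon$ (Theorem 4).

The results hold for all Nash equilibria, pure or mixed, so they do not depend on equilibrium selection. The two hardness results concern exact equilibria and numbers written in binary. They, and Corollary 1, use products whose quality is below that of the outside option.

## 2 Preliminaries

There are $n$ sellers, forming a set $\mathbb S$, each with one product and no costs. There are $m$ buyer types. Type $t$ has mass $\lambda_t>0$ and assigns quality $\theta_{ti}\in\mathbb R\cup\{-\infty\}$ to product $i$. The outside option has quality $0$. Quality $-\infty$ means that the type *ignores* the product, and no product is ignored by all types. Qualities are nonnegative in [15], while negative qualities are allowed in [5]. The masses need not sum to one, since rescaling them changes neither equilibria nor ratios.

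The platform chooses a nonempty *display* $S\subseteq\mathbb S$, which all types see. Each seller $i\in S$ then chooses one price $p_i\ge0$. With $a_{ti}=e^{\theta_{ti}-p_i}$, the demand and utility of type $t$ are
$$q_{ti}=\frac{a_{ti}}{1+\sum_{j\in S}a_{tj}},\qquad u_t=\log\Big(1+\sum_{j\in S}a_{tj}\Big).$$
Seller $i$'s revenue, the total revenue and the social welfare are
$$r_i=p_i\sum_t\lambda_tq_{ti},\qquad re=\sum_{i\in S}r_i,\qquad sw=\sum_t\lambda_tu_t+re .$$
We take expectations when prices are random. Jensen's inequality, with $q_{t0}=e^{-u_t}$, gives $\sum_iq_{ti}p_i\le\log(q_{t0}+\sum_iq_{ti}e^{p_i})$. Equivalently,
$$u_t+\sum_{i\in S}p_iq_{ti}\le\log\Big(1+\sum_{i\in S}e^{\theta_{ti}}\Big).\tag{1}$$

Let $\sigma(z)=1/(1+e^{-z})$. Then
$$q_{ti}=\sigma(G_{ti}-p_i),\qquad G_{ti}=\theta_{ti}-\log\Big(1+\sum_{j\in S\setminus\{i\}}a_{tj}\Big)\le\theta_{ti},\tag{2}$$
where $G_{ti}$ depends only on the rivals' prices. Let $w(g)=W(e^{g-1})$, where $W$ is the Lambert function. The function $p\,\sigma(g-p)$ increases up to $p=1+w(g)$ and then decreases. At its peak, its value and $e^{g-p}$ both equal $w(g)$. Also $w(g)\le\max\{g,1\}$.

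A market has a *common ranking* if the sellers can be ordered so that every type's qualities are nonincreasing. A *quality-order display* is a prefix of that order. A rule *guarantees the factor $\alpha$* if every equilibrium of its display attains at least $1/\alpha$ of the value of every equilibrium of every display.

Throughout, $\varepsilon\in(0,1)$ is a fixed rational. Constants in $O(\cdot)$ depend only on $m$ and $\varepsilon$, and $K$ is an integer that is sufficiently large in terms of $m$ and $\varepsilon$.

## 3 Bertrand Competition Game

With several types, a seller's revenue can have several peaks, and the closed-form equilibrium of [15] is unavailable. The following facts take its place.

**Lemma 1.** *Fix a display and any mixed strategies of the rivals of seller $i$. She has a best response, and each best response $p_i$ satisfies $1\le p_i\le1+\max_tw(\theta_{ti})$ and*
$$\sum_t\lambda_t\,\mathbb E\big[q_{ti}\big(1-p_i(1-q_{ti})\big)\big]=0.\tag{3}$$
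*If at this price $q_{ti}\le\kappa<1$ almost surely for all $t$, then $p_i\le1/(1-\kappa)$. Every display has a mixed Nash equilibrium.*

*Proof.* The left side of (3) is the derivative of expected revenue. It is positive for $p_i\le1$. It is negative for $p_i>1+\max_tw(\theta_{ti})$, since then $p_i(1-q_{ti})\ge p_i/(1+e^{\theta_{ti}-p_i})>1$. This proves the statements about best responses.

A game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed equilibrium [7]. Apply this with prices restricted to the stated intervals. These contain all best responses, so the result is an equilibrium of the full game. ∎

By continuity, every price in the support of an equilibrium strategy is a best response.

We next estimate the revenue peaks for a logit version of the standard equal-revenue distribution. A *ladder* consists of types $t=1,\dots,d$ with scales $\beta_t=K^{t-1}\beta_1$, where $\beta_1\ge K$, and masses $\lambda_t=1/\beta_t$. Define
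$$M_t=\sum_{s=t}^d\lambda_s=\frac{1+O(1/K)}{\beta_t},\qquad \Phi_t(g)=M_t\Big(g-1-\log\frac{\lambda_tg}{M_t}\Big).$$
Its price intervals are $I_1=[0,2\beta_1]$ and $I_t=(2\beta_{t-1},2\beta_t]$ for $t\ge2$.

**Lemma 2.** *On a ladder, let $\Pi(p)=p\sum_s\lambda_s\sigma(g_s-p)$, where $g_s\le3\beta_s/2$ for all $s$. Fix $t$ with $g_t\ge\beta_t/2$.*

*(a) For all $p\in I_t$, we have $\Pi(p)\le\Phi_t(g_t)+O(\beta_t^{-3/2})\le M_t(g_t-1)$.*

*(b) If $g_s\ge3\beta_t$ for all $s>t$, then $\Pi(p)\ge\Phi_t(g_t)-O(\beta_t^{-3/2})$ for some $p\in I_t$.*

The proof is in Appendix A. Since $\sigma$ is increasing, the lemma also applies when rivals randomize. We take $g_s$ to be an almost sure upper bound on $G_{si}$ in (a), and an almost sure lower bound in (b).

Both reductions start from Subset Sum, which is NP-complete [9]. An instance has positive integers $(s_f)_{f\in F}$ with sum $N$, and an integer target $T$ with $1\le T\le N$. Let $K=CN^4$, where $C$ is a sufficiently large integer depending on $m$ and $\varepsilon$.

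For $2\le d\le m$, the *switch market with $d$ types* is built on the ladder with scales $b_t=K^{2d+t}$. Put
$$z_t=\frac1{M_t},\qquad\gamma=\frac{M_d}{2M_1}\le\frac1K,\qquad\eta=\frac1{24T^2}.$$
There is a *pivot* seller $P$ and a *fringe* seller for each $f\in F$, with these qualities:

| Type | Pivot $P$ | Fringe seller $f$ |
|---|---|---|
| $t=1$ | $z_1+1+\log(\lambda_1z_1^2)+\gamma$ | $1+\log(\gamma s_f/T)$ |
| $1<t<d$ | $z_t$ | $1+\log(\gamma s_f/T)$ |
| $t=d$ | $z_d+1+\log(\lambda_dz_d^2)+\log2-\eta$ | $1+\log(s_f/T)$ |

Replace each quality by a rational that is smaller by at most $1/b_d$, treating equal qualities equally. This takes polynomial time. The market has a common ranking: first the pivot, then the fringe in decreasing order of $s_f$.

Call a display *solving* if it contains $P$ and its fringe sellers satisfy $\sum s_f=T$.

**Lemma 3.** *Consider any equilibrium of a display that contains $P$.*

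*(a) If the display is solving, then $p_P\le2b_1$ almost surely and $\mathbb E r_P\ge1-O(1/K)$.*

*(b) Otherwise, $p_P\ge b_d/2$ almost surely.*

*Both statements remain true if we add sellers ignored by the $d$ switch types, and add types of total mass at most $1/(Kb_d^2)$ that ignore the fringe and assign $P$ quality at most $b_d/2$.*

The fringe sellers have small market shares, so their prices are close to $1$. Let $x$ be the displayed sum of the $s_f$ divided by $T$. The fringe lowers the pivot's low-price peak by about $M_d\,x/2$, and her high-price peak by about $M_d\log(1+x)$. The comparison is most favorable to the low price at $x=1$, and the qualities are chosen so that it wins only there. Appendix B gives the proof.

## 4 Limits of Segmenting Mechanisms

### 4.1 Social Welfare Maximization

**Theorem 1.** *Fix $m\ge2$. Among markets with $m$ types, finite rational qualities of either sign and a common ranking, it is NP-hard to distinguish the following cases:*

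- *some display has welfare at least $m-\varepsilon$ in all its equilibria;*
- *every display has welfare at most $1+\varepsilon$ in all its equilibria.*

*Unless P = NP, no polynomial-time rule guarantees a constant factor smaller than $m$.*

*Proof.* Use the switch market with $d=m$.

Suppose the display is solving. Since $u_t\ge\theta_{tP}-p_P$, Lemma 3(a) gives
$$\mathbb E\,sw\ge\mathbb E r_P+\sum_{t=2}^m\lambda_t(\theta_{tP}-2b_1)\ge m-O(1/K).$$

Suppose it is not solving. By (1), type $m$ contributes at most
$$\lambda_m\log(1+e^{\theta_{mP}}+eN)=1+O(1/K).$$
A type $t<m$ contributes at most $\lambda_t\sum_{i\in S}(1+p_i)a_{ti}$. Because $(1+p)e^{-p}\le1$, the fringe terms in this sum total at most $e\gamma N\le1$. If the pivot is displayed, Lemma 3(b) gives $p_P\ge b_m/2\ge2\theta_{tP}$. Her term is then at most $(1+p_P)e^{-p_P/2}\le2$. Hence $\mathbb E\,sw\le1+O(1/K)$.

A solving display exists exactly when the Subset Sum instance has a solution, which proves the first claim. For small enough $\varepsilon$, a rule with a constant factor below $m$ must return a solving display whenever one exists. Its output can be checked by adding integers, which proves the second claim. ∎

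Every solving display in this proof has a pure equilibrium (Appendix B). The hardness therefore persists if only pure equilibria are admitted.

The same construction gives a lower bound that needs no complexity assumption.

**Corollary 1.** *Let $m\ge2$, and let $S^*\subseteq\{1,\dots,n\}$ contain $1$ and at least one other seller. There is an $m$-type market with common ranking $1,\dots,n$ in which $S^*$ has welfare at least $m-\varepsilon$ and every other display has welfare at most $1+\varepsilon$, in all equilibria.*

*Proof.* Let seller $1$ be the pivot. Take $s_f=2^{n-f}$ for $f\ge2$ and $T=\sum_{f\in S^*\setminus\{1\}}s_f$. Then $S^*$ is the only solving display. ∎

For $n=3$ and $S^*=\{1,3\}$, every quality-order display, including the full one, loses a factor arbitrarily close to $m$. We now show that the full display never loses much more.

**Theorem 2.** *In every market with $m$ types, displaying all products guarantees the factor $m+4$ for social welfare.*

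*Proof.* We use the following single-seller inequality, proved in Appendix C.

**Lemma 4.** *For all $g_1,\dots,g_m\in\mathbb R\cup\{-\infty\}$,*
$$\sum_t\lambda_t\log(1+e^{g_t})\le(m+3)\max_{p\ge0}\;p\sum_t\lambda_t\sigma(g_t-p).$$

Fix an equilibrium of the full display. Let $\mu=m+4$ and $\ell_t=\mu\,\mathbb E u_t\ge0$. By Markov's inequality, $u_t\le\ell_t$ with probability at least $1-1/\mu$. On this event, $G_{ti}\ge\theta_{ti}-\ell_t$. No fixed price $p$ is a profitable deviation, so
$$\mathbb E r_i\ge\Big(1-\frac1\mu\Big)\,p\sum_t\lambda_t\sigma(\theta_{ti}-\ell_t-p)\qquad\text{for all }p\ge0.$$
Lemma 4 now gives $\sum_t\lambda_t\log(1+e^{\theta_{ti}-\ell_t})\le\mu\,\mathbb E r_i$. We also have
$$\log\Big(1+\sum_{i\in\mathbb S}e^{\theta_{ti}}\Big)\le\ell_t+\sum_{i\in\mathbb S}\log(1+e^{\theta_{ti}-\ell_t}).$$
Multiply by $\lambda_t$ and sum over $t$. The right side is at most $\mu\,\mathbb E\,sw$. By (1), the left side bounds the welfare of every display at all prices. ∎

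Only deviations to fixed prices were used, so Theorem 2 also covers coarse correlated equilibria.

### 4.2 Revenue Maximization

We first bound the revenue of all displays by two explicit quantities. Let $A_t=\sum_{i\in\mathbb S}e^{\theta_{ti}-1}$, and put
$$X=\sum_t\lambda_t\frac{A_t}{1+A_t},\qquad Y=\max_{t,i}\lambda_tw(\theta_{ti}).$$

**Lemma 5.** *Every equilibrium of every display has revenue at most $X+mY$. Every equilibrium of the full display has revenue at least $X$. A seller attaining the maximum in $Y$ earns at least $Y$ when displayed alone.*

*Proof.* Averaging (3) over seller $i$'s own price gives
$$\mathbb E r_i=\sum_t\lambda_t\,\mathbb E\big[q_{ti}+p_iq_{ti}^2\big].$$
All prices are at least $1$, so $\sum_iq_{ti}\le A_t/(1+A_t)$. Also $\lambda_tp_iq_{ti}\le\lambda_tw(\theta_{ti})\le Y$, so $\lambda_t\sum_ip_iq_{ti}^2\le Y$. This proves the upper bound.

In the full display, seller $i$ earns at least $\sum_t\lambda_te^{\theta_{ti}-1}/(1+A_t)$ by charging $1$, because her rivals charge at least $1$. These amounts sum to $X$. A seller displayed alone earns at least $\lambda_tw(\theta_{ti})$ by charging $1+w(\theta_{ti})$. ∎

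Under a common ranking, the top seller attains $Y$, so both displays in Lemma 5 are quality-order displays. The next lemma shows that trying the other thresholds gains little in the worst case.

**Lemma 6.** *For every $m\ge2$, there is an $m$-type market with a common ranking and nonnegative qualities in which, in all equilibria, some display earns at least $m-\varepsilon$ and every quality-order display earns at most $1+\varepsilon$.*

The example, given in Appendix D, has one seller for each type and a duplicate of the best seller. Choosing the full display when $X\ge Y$, and the single seller otherwise, we obtain the following result.

**Theorem 3.** *In every market with $m$ types, the factor $m+1$ for revenue is guaranteed by a rule that displays one product or all products. The rule uses $O(mn)$ arithmetic operations and evaluations of $\exp$ and $W$. Over markets with a common ranking, the worst-case loss of the best quality-order display lies between $m$ and $m+1$.*

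To bound all efficient rules, we need more than the switch market, because the pivot earns almost the same at either price. We therefore add $k$ *major* sellers.

- Each major has a *home* type, from which she can earn almost $1$.
- Each major except the last also has a *bottom* type of much lower value. She slightly prefers to serve it, and doing so wipes out the revenue of all later majors.
- A low-priced pivot makes every bottom type slightly less profitable, so that each major serves her home type.

The pivot and the fringe earn almost nothing themselves. Appendix E gives the construction and proves the next lemma.

**Lemma 7.** *Fix $k\ge2$. From a Subset Sum instance, one can build in polynomial time a market with $2k+1$ types that contains a pivot and a fringe and has the following properties. If the instance has a solution, some solving display earns at least $k-\varepsilon$ in all its equilibria. Every display that is not solving earns at most $1+\varepsilon$ in all its equilibria.*

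Take $k=\lfloor(m-1)/2\rfloor$, and split one type into two identical halves if $m$ is even. The last paragraph of the proof of Theorem 1 then gives the main result for revenue.

**Theorem 4.** *Fix $m\ge5$ and let $k=\lfloor(m-1)/2\rfloor$. Among markets with $m$ types and qualities in $\mathbb Q\cup\{-\infty\}$, it is NP-hard to distinguish the following cases:*

- *some display earns at least $k-\varepsilon$ in all its equilibria;*
- *every display earns at most $1+\varepsilon$ in all its equilibria.*

*Unless P = NP, no polynomial-time rule guarantees a constant factor smaller than $k$.*

## 5 Related Work

Our model is the mixed MNL extension of the Bertrand model of Zheng and Srikant [15]. The closest follow-up is by Etesami [5], who treats online displays with inventories. He also gives an approximation algorithm for dividing heterogeneous buyers and sellers into pools, under a market consistency assumption. His impossibility result for heterogeneous buyers concerns online algorithms that do not know future arrivals. Banerjee et al. [1] also divide a market into pools, using supply and demand curves. Our problem is offline and has a single display.

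For assortment optimization with fixed prices, Rusmevichientong et al. [14] prove NP-hardness with two logit types. The idea of encoding a number problem in the total attractiveness seen by two types comes from their work. Désir, Goyal and Zhang [4] give a fully polynomial approximation scheme for a fixed number of types, and strong inapproximability when that number grows. Liu, Zhang and Wang [10] obtain a tight constant for prefix displays, and an approximation scheme, in a search model without price competition. Theorems 1 and 4 exclude approximation schemes for a fixed number of types once sellers set the prices.

Caragiannis et al. [2] study single-product vendors and buyer types with deterministic valuations. They show that the price of anarchy of pure equilibria is linear in the number of types, and they consider subsidies as a remedy. Theorem 2 is a counterpart for logit demand and mixed equilibria, proved by a deviation argument in the style of [13]. A price of anarchy bound leaves open whether removing sellers can recover the loss. Corollary 1 shows that removal can gain a factor close to $m$, and Theorem 1 shows that finding the sellers to remove is hard. Roughgarden [12] proved results of this form for removing edges in selfish routing.

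It is well known that entry can raise prices [3]. In particular, an incumbent may retreat to her high-value customers when cheap rivals appear [6]. Our switch makes this response non-monotone in the amount of entry. Finally, Hajiaghayi and Shin [8] show that computing equilibria of Bertrand networks is PPAD-complete. Our lower bounds apply even when the platform is not asked to compute any prices.

## 6 Conclusion and Future Work

With one logit type, displaying all products maximizes welfare [15]. With any fixed number $m\ge2$ of types, and assuming P ≠ NP, the best polynomial-time factor lies between $m$ and $m+4$, and the full display achieves the upper bound. For revenue, when $m\ge5$ and types may ignore products, the best factor lies between $\lfloor(m-1)/2\rfloor$ and $m+1$.

We have not determined the additive constant for welfare or the leading constant for revenue. Our reductions also rely on very small payoff differences and on negative qualities. It remains open what can be achieved for approximate equilibria, or when all qualities are nonnegative.

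## References

1. S. Banerjee, S. Gollapudi, K. Kollias, K. Munagala. Segmenting two-sided markets. *WWW*, 2017.
2. I. Caragiannis, X. Chatzigeorgiou, P. Kanellopoulos, G. A. Krimpas, N. Protopapas, A. A. Voudouris. Efficiency and complexity of price competition among single-product vendors. *Artificial Intelligence* 248, 2017.
3. Y. Chen, M. H. Riordan. Price-increasing competition. *RAND Journal of Economics* 39, 2008.
4. A. Désir, V. Goyal, J. Zhang. Capacitated assortment optimization: hardness and approximation. *Operations Research* 70, 2022.
5. S. R. Etesami. Online assortment and market segmentation under Bertrand competition with set-dependent revenues. arXiv:2003.07695, 2020.
6. R. G. Frank, D. S. Salkever. Pricing, patent loss and the market for pharmaceuticals. *Southern Economic Journal* 59, 1992.
7. I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3, 1952.
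8. M. Hajiaghayi, S. Shin. Settling the time and structural complexity of Bertrand networks. arXiv:2611.22216, 2026.
9. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
10. B. Liu, S. Zhang, Z. Wang. Who pays and who ranks? Pricing agent-mediated search on two-sided platforms. arXiv:2612.34773, 2026.
11. J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33, 1965.
12. T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72, 2006.
13. T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62, 2015.
14. P. Rusmevichientong, D. Shmoys, C. Tong, H. Topaloglu. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* 23, 2014.
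15. Z. Zheng, R. Srikant. Optimal search segmentation mechanisms for online platform markets. arXiv:1908.07489, 2019.

## A Proof for Lemma 2

Write $g,\lambda,M,\beta,\Phi$ for $g_t,\lambda_t,M_t,\beta_t,\Phi_t(g_t)$. Then $M/2\le\lambda\le M$ and $M-\lambda\le2/(K\beta)$. Define
$$h(p)=p(M-\lambda)+\lambda p\,\sigma(g-p)=Mp-\lambda p\,\sigma(p-g).$$
This is the revenue when all types above $t$ buy and no type below $t$ does.

**Part (a).** If $t\ge2$, the types $s<t$ contribute at most $2\beta e^{-\beta_{t-1}/2}$ on $I_t$. This is $O(\beta^{-3/2})$, because $\beta\le\beta_{t-1}^2$. It therefore suffices to bound $h$ on $[0,2\beta]$. There are three cases.

- Suppose $p\ge g$. Then $p\,\sigma(g-p)\le g/2$, so $h(p)\le4/K+Mg/2\le\Phi$. The last step uses $Mg\ge1/2$ and $\Phi=Mg-O(\beta^{-1}\log\beta)$.
- Suppose $p\le g-1-\log g$. Then $h(p)\le Mp\le\Phi$.
- Otherwise, let $\zeta=\sigma(p-g)\le1/2$. Then $g-p=\log\frac{1-\zeta}{\zeta}\ge-\log\zeta-2\zeta$. Hence
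$$h(p)\le Mg+M(\log\zeta-c\zeta),\qquad c=\frac{\lambda p}{M}-2\ge\frac\lambda M(g-5-\log g)>0.$$
Since $\log\zeta-c\zeta\le-1-\log c$, we obtain
$$h(p)\le\Phi+M\log\frac{g}{g-5-\log g}=\Phi+O(\beta^{-3/2}).$$

The second inequality in (a) holds because $M\log(\lambda g/M)\ge1/\beta$ exceeds the error term.

**Part (b).** Take $p=g-\log(\lambda g/M)$, which lies in $I_t$. Then
$$h(p)\ge Mp-\lambda ge^{p-g}=Mp-M=\Phi.$$
Every type $s>t$ buys with probability at least $1-e^{-\beta}$. Thus $\Pi(p)\ge h(p)-pMe^{-\beta}\ge\Phi-O(\beta^{-3/2})$. ∎

## B Proof for Lemma 3

We allow the added types and sellers throughout. They do not enter the fringe's payoffs or the values $G_{tP}$ for the switch types. At any price, the added types give the pivot revenue at most
$$\frac{w(b_d/2)}{Kb_d^2}\le\frac{M_d}{K}.$$
Let $x=\sum_{f\in S\cap F}s_f/T$, so that $0\le x\le N$.

**Fringe prices.** By Lemma 1, $p_P\le1+w(\theta_{dP})\le2b_d$. Therefore $a_{dP}\ge w(\theta_{dP})\ge K$.

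Since $p_f\ge1$, we have $a_{df}\le N$, and $a_{tf}\le\gamma N$ for $t<d$. Every share of a fringe seller is thus at most $N/K$. Lemma 1 gives $1\le p_f\le1/(1-N/K)$. Almost surely, then,
$$\sum_fa_{df}=x\big(1-O(N/K)\big),\qquad\sum_fa_{tf}=\gamma x\big(1-O(N/K)\big)\quad(t<d).$$
Substituting in (2), and using $(\gamma x)^2\le\gamma N^2/K$, we find
$$G_{1P}=\theta_{1P}-\gamma x+O(\gamma N^2/K),\qquad G_{dP}=\theta_{dP}-\log(1+x)+O(N/K).$$
Also $\theta_{tP}-1\le G_{tP}\le\theta_{tP}$ for all $t<d$.

**The pivot's peaks.** Let $R_t$ be the supremum of her expected revenue over $I_t$. Three kinds of error arise when we apply Lemma 2:

- the lemma's own error, $O(b_1^{-3/2})$;
- the error from rounding her qualities, $O(M_1/b_d)$;
- the error from replacing $\log g$ by $\log z_t$ in $\Phi_t(g)$, which is $O(b_1^{-2}\log K)$ because $g=z_t+O(\log K)$.

Each is $O(M_d/K)$, since $b_1=K^{2d+1}$ and $M_d=K^{-3d}$. Using $M_1\gamma=M_d/2$, Lemma 2 gives
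$$\begin{aligned}
R_1&=1+M_d\Big[\frac{1-x}2+O(N^2/K)\Big],\\
R_d&=1+M_d\Big[-\eta-\log\frac{1+x}2+O(N^2/K)\Big],\\
R_t&\le1-M_t+M_d/K\le1-(K-1)M_d\qquad(1<t<d).
\end{aligned}$$
In particular, $R_t<R_d$ for $1<t<d$.

Put $y=(x-1)/2\ge-1/2$ and $\psi(y)=y-\log(1+y)$. Then
$$R_1-R_d=M_d\big[\eta-\psi(y)+O(N^2/K)\big].$$
Since $K=CN^4$ and $\eta\ge1/(24N^2)$, the error in the bracket has absolute value less than $\eta/2$ for large $C$.

**Part (a).** If $x=1$, then $\psi(y)=0$ and $R_1>R_d$. All best responses lie in $I_1$ and earn $R_1\ge1-O(1/K)$.

**Part (b).** If $x\ne1$, integrality gives $|y|\ge1/(2T)$. The function $\psi$ increases with $|y|$ on each side of zero, and $\psi(y)\ge y^2/3$ for $|y|\le1/2$. Hence $\psi(y)\ge1/(12T^2)=2\eta$, and all best responses lie in $I_d$.

A price $p\in I_d$ earns at most $p/b_d+O(1/K)$, by the bound on lower types in Appendix A. Since $R_d\ge1-O(1/K)$, every best response is at least $b_d/2$. ∎

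**Pure equilibria of solving displays.** Consider a solving display in the switch market without additions. Restrict fringe prices to $[1,2]$ and the pivot's price to $[1,\theta_{1P}-1]$. On this box, each of the pivot's shares is at least $1/2$. For $q=\sigma(g-p)$,
$$(pq)''=q(1-q)\big(p(1-2q)-2\big),$$
which is nonpositive if $p\le2$ or $q\ge1/2$. Each payoff is therefore continuous, and concave in the seller's own price. Such a game on a compact box has a pure equilibrium [11].

At this profile $a_{dP}\ge K$, so the fringe's unrestricted best responses lie in $[1,1/(1-N/K)]\subseteq[1,2]$. The fringe prices are thus unrestricted best responses. The estimates above then put the pivot's unrestricted best responses in $I_1$. A price in $[\theta_{1P}-1,2b_1]$ earns at most $\lambda_1\theta_{1P}\sigma(1)+4/K<0.8<R_1$. So her best responses also lie in the box, and the profile is an equilibrium of the full game.

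## C Proof for Lemma 4

Terms with $g_t=-\infty$ vanish. For finite $g$, write $w=w(g)$, $v=w/(1+w)$ and $y=1-v=1/(1+w)$. From $e^g=e\,we^w$ we get
$$\log(1+e^g)=w+\log(e^{-w}+ew).$$
Since $e^{-w}\le y$,
$$\frac{e^{-w}+ew}{1+w}\le y^2+e(1-y)\le e^{1-y}=e^v.$$
The second inequality holds because, for $0\le y\le1$,
$$e^{-y}-1+y=y^2\int_0^1(1-s)e^{-sy}\,ds\ge y^2\int_0^1(1-s)e^{-s}\,ds=\frac{y^2}{e}.$$
Also $y\log(1+w)\le yw=v$. Together these give
$$\log(1+e^g)\le w+2v+v\log(1+w).$$
For $p\le1+w$ we have $\sigma(g-p)\ge v$. Therefore
$$\log(1+e^g)\le w(g)+2\sigma(g-1)+\int_1^\infty\sigma(g-p)\,\frac{dp}{p}.$$

Let $\Pi(p)=p\sum_t\lambda_t\sigma(g_t-p)$, with maximum $R$. Each type satisfies $\lambda_tw(g_t)\le R$. Summing the last inequality over types yields
$$\sum_t\lambda_t\log(1+e^{g_t})\le mR+2\Pi(1)+\int_1^\infty\frac{\Pi(p)}{p^2}\,dp\le(m+3)R.\qquad∎$$

## D Proof for Lemma 6

Use the ladder with scales $\beta_t=K^t$ for $1\le t\le m$. Let $\delta=\varepsilon/(4m^2)$ and $\rho_t=1-(m-t)\delta$. Seller $i\in\{1,\dots,m\}$ has quality $\rho_t\beta_t$ for types $t\le i$, and quality $0$ for types $t>i$. Add a copy $m'$ of seller $m$. The common ranking is $m,m',m-1,\dots,1$.

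**Quality-order displays.** The top seller alone earns at most $1+O(1/K)$, by Lemmas 1 and 2(a).

Every longer prefix contains both $m$ and $m'$. In an equilibrium of such a display, let $\bar p$ be the largest price in any support, and let $i$ be a seller who uses it. Some rival has at least her quality for every type and almost surely charges at most $\bar p$. Thus $q_{ti}\le1/2$ at the price $\bar p$, and Lemma 1 gives $\bar p\le2$. Total revenue is at most $2\sum_t\lambda_t=O(1/K)$.

**The display $\{1,\dots,m\}$.** Fix an equilibrium. We show by downward induction that seller $i$ earns at least $\rho_i-O(K^{-1}\log K)$ and, if $i\ge2$, almost surely charges more than $2\beta_{i-1}$.

Each seller $j>i$ charges more than $2\beta_i$ by induction. Each seller $j<i$ has quality $0$ for type $i$. Hence $a_{ij}\le1$ for all $j\ne i$, and $G_{ii}\ge\rho_i\beta_i-\log m$. Lemma 2(b), applied to the ladder of types $1,\dots,i$, gives the revenue bound.

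The types above $i$ give her at most $O(1/K)$ at any price. By Lemma 2(a), prices up to $2\beta_{i-1}$ therefore earn at most $\rho_i-\delta+O(1/K)$, so they are not best responses. This completes the induction.

Total revenue is at least $m-m^2\delta-O(K^{-1}\log K)\ge m-\varepsilon$. ∎

## E Proof for Lemma 7

**Construction.** Start with the switch market with two types, so that $b_1=K^5$ and $b_2=K^6$. Write $B=b_2$. Multiply the masses of these two types by $1/K$.

Add *new types* $\tau=1,\dots,2k-1$ with scales $c_\tau=K^{14+\tau}$ and masses $1/c_\tau$. From here on, type indices refer to the new types. All new types ignore the fringe. Types $\tau<k$ assign the pivot quality $B/2$, and the others ignore her.

Add majors $i=1,\dots,k$. Major $i$ is ignored by all types except the new types $i\le\tau\le2k-i$. These form her ladder, with bottom type $i$ and home type $2k-i$. Put
$$\delta=\frac{\varepsilon}{4k^2},\qquad\rho_i=1-i\delta,\qquad L_i=\sum_{\tau=i}^{2k-i}\frac1{c_\tau},$$
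and set
$$\theta_{\tau i}=\begin{cases}\rho_ic_\tau&\text{if }\tau=2k-i,\\ (\rho_i-\delta/2)c_\tau&\text{if }i<\tau<2k-i,\\ \rho_i/L_i+B/6&\text{if }\tau=i<k.\end{cases}$$

Multiplying all masses by $K$ restores the switch masses and gives the new types total mass at most $2K^{-14}\le1/(KB^2)$. The price conclusions of Lemma 3 therefore apply.

By Lemma 1, a major's best responses lie in the price intervals of her ladder. Whatever her rivals do, Lemma 2(a) bounds the revenue of major $i$ by
$$\begin{cases}\rho_i&\text{on her home interval},\\ \rho_i-\delta/3&\text{on each intermediate interval},\\ \rho_i+L_iB/6\le1&\text{on her bottom interval, if }i<k.\end{cases}\tag{4}$$

**A solving display with all majors.** By Lemma 3(a), $p_P\le2B/K$. So $a_{\tau P}\ge e^{B/3}$ for $\tau<k$. We show by induction on $i$ that
$$\mathbb E r_i\ge\rho_i-\frac{O(\log K)}{c_{2k-i}},\tag{5}$$
and that, for $i<k$, major $i$ almost surely charges more than $2c_{2k-i-1}$.

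Type $2k-i$ ignores every seller except the majors $j\le i$. By induction, each $j<i$ charges more than $2c_{2k-i}$, so $a_{2k-i,j}\le1$. Hence $G_{2k-i,i}\ge\rho_ic_{2k-i}-\log k$, and Lemma 2(b) gives (5).

If $i<k$, the pivot's low price gives
$$G_{ii}\le\theta_{ii}-B/3=\rho_i/L_i-B/6.$$
By Lemma 2(a), her bottom interval earns at most $\rho_i-L_iB/6$. This is below (5), since $L_i\ge1/c_{2k-i}$ and $B=K^6$. By (4), the intermediate intervals are also below (5). All her best responses thus lie in her home interval, which completes the induction.

Total revenue is at least $k-k^2\delta-O(1/K)\ge k-\varepsilon$.

**A display that is not solving.** The pivot is absent or, by Lemma 3(b), charges at least $B/2$. If she is displayed, then $a_{\tau P}\le1$ for every new type.

By (1), the two switch types generate revenue $O(1/K)$. The pivot earns at most $2K^{-15}w(B/2)=O(1/K)$ from the new types. It remains to bound the revenue of the majors.

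If any major is displayed, let $i$ be the smallest displayed index. By (4), she earns at most $1$. If $i=k$, no other major is displayed and we are done. Assume $i<k$.

Among displayed sellers, type $i$ considers only major $i$ and possibly the pivot. Hence $G_{ii}\ge\theta_{ii}-\log2$. For $i<\tau\le2k-i$ and $j>i$, we have $\theta_{\tau i}\ge(\rho_i-\delta/2)c_\tau$ and $\theta_{\tau j}\le(\rho_i-\delta)c_\tau+B$. Since $c_\tau\ge Kc_i$,
$$\theta_{\tau i}-\max\{0,\theta_{\tau j}\}\ge\delta c_\tau/2-B\ge4c_i.\tag{6}$$
It follows that $G_{\tau i}\ge4c_i-\log(k+2)\ge3c_i$ for these types. By Lemma 2(b), some price in her bottom interval earns at least
$$\rho_i+L_i\big(B/6-O(\log K)\big)>\rho_i.$$
Comparing with (4), we conclude that $p_i\le2c_i$ almost surely.

Now let $j>i$ be a displayed major. Every type $\tau$ on her ladder satisfies $i<\tau<2k-i$, so (6) gives
$$G_{\tau j}\le\theta_{\tau j}-(\theta_{\tau i}-2c_i)\le0.$$
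She therefore earns at most $\sum_\tau w(0)/c_\tau=O(1/K)$. Total revenue is at most $1+O(1/K)\le1+\varepsilon$. ∎
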